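\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The Exact Minimax Risk of Probability Matrix Estimation\\ for Graphons With Spectral Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider estimating the edge probabilities of a random graph on $n$ nodes whose graphon has eigenvalues $|\omega_j|\le Cj^{-\alpha}$. Chen and Lei found the minimax rate up to a logarithmic factor for $\alpha>1$ and left the range $\alpha\le1$ open. We prove that for every $\alpha>1/2$ and $C\ge1/2$ the minimax risk is
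\[
(1+o(1))\,\frac{2\alpha^2}{4\alpha^2-1}\,(2C)^{1/\alpha}\,n^{-\frac{2\alpha-1}{2\alpha}} .
\]
Nothing is assumed about the eigenfunctions. A single estimator, which uses an exhaustive search but knows neither $\alpha$ nor $C$, attains the constant. For every $\alpha>1/2$ and $C>0$, singular value thresholding attains the minimax rate with no logarithmic loss.
\end{abstract}

\section{Introduction}

A network on $n$ nodes is recorded by its adjacency matrix $A$, and a basic statistical task is to recover the probabilities with which its edges were formed. For exchangeable networks these are described by a graphon, a symmetric measurable function $W:[0,1]^2\to[0,1]$. Given independent uniform variables $\xi_1,\dots,\xi_n$, set
\[
M_{ij}=W(\xi_i,\xi_j)\one(i\ne j),\qquad A_{ij}=A_{ji}\sim\text{Bernoulli}(M_{ij})\ \text{ independently for } i\le j .
\]
Only $A$ is observed. The risk of an estimator $\widehat M$ is
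\[
\mathcal R_n(\widehat M,W)=\frac1{n^2}\,\E\|\widehat M-M\|_F^2 ,
\]
where the expectation is over both $\xi$ and $A$. We study its minimax value over the class $\cW(\alpha,C)$ of graphons whose $j$th eigenvalue is at most $Cj^{-\alpha}$ in modulus.

\paragraph{Previous Work}
Minimax rates for block models and H\"older graphons were found in \cite{GLZ,KTV}. Universal singular value thresholding (USVT) was introduced in \cite{Cha}, and Xu \cite{Xu} bounded its risk by the tail of the spectrum of $M$. The closest work to ours is that of Chen and Lei \cite{CL}. Under spectral decay and a condition on the diagonal of $W$, they bound the risk of USVT by a multiple of $n^{-(2\alpha-1)/(2\alpha)}$. For $\alpha>1$ they prove a lower bound of order $(n\log n)^{-(2\alpha-1)/(2\alpha)}$. They remove the logarithm either by allowing arbitrary laws for $\xi$ or under an unproved packing hypothesis, and they conjecture that the rate persists for some $\alpha<1$. We know of no later improvement of these bounds.

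Exact minimax constants in nonparametric estimation go back to Pinsker \cite{Pin}. For a matrix of fixed rank in homoscedastic Gaussian noise, the exact error of optimal spectral shrinkage is given in \cite{SN,GD}, and the Bayes risk in \cite{LM}. Bayesian Gaussian models of growing rank are studied in \cite{HK,PBM,BKR}. The function $g$ below comes from this literature. Those results do not cover $\cW(\alpha,C)$, where the noise variance depends on the signal and the eigenfunctions may be localized on a few nodes.

\paragraph{Contributions}
For all $\alpha>1/2$ and $C\ge1/2$ we show that
\begin{equation}\label{eq:main}
\lim_{n\to\infty}n^{\frac{2\alpha-1}{2\alpha}}\inf_{\widehat M}\sup_{W\in\cW(\alpha,C)}\mathcal R_n(\widehat M,W)
=K(\alpha,C):=\frac{2\alpha^2}{4\alpha^2-1}(2C)^{1/\alpha}.
\end{equation}
This removes the logarithmic gap in \cite{CL}, proves their conjecture on the whole range $1/2<\alpha\le1$, and identifies the constant. The range of $\alpha$ is the natural one, because every graphon lies in $\cW(1/2,1)$. The constant is attained adaptively, and the condition on the diagonal is not needed.

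The lower bound uses Gaussian latent positions and integration by parts along paths of the graph, in place of a packing. The upper bound combines the leading eigenvectors of the graph with the rows of a small set of exceptional nodes. Its main step is a matrix inequality showing that these nodes cannot raise the risk above the value for homoscedastic noise.

\paragraph{Organization}
Section \ref{sec:spec} defines the class, and Section \ref{sec:main} states the results. Section \ref{sec:proofs} derives them from lemmas proved in Appendix \ref{app:lemmas}. Appendix \ref{app:aux} contains two standard tools.

\paragraph{Notation}
We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_2$ for the $L_2$ norm of a function, kernel or random variable. The semidefinite order is $\preceq$, and functions of symmetric matrices act on the eigenvalues. Throughout,
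\[
k=n^{1/(2\alpha)},\qquad\text{so that}\qquad k/n=n^{-\frac{2\alpha-1}{2\alpha}}.
\]
The letter $c$ denotes a positive constant that may change from line to line. It, and the bounds implied by $\lesssim$, $O$ and $o$, may depend on $\alpha$, $C$ and parameters declared fixed, but never on $W$. We take $n$ large.

\section{Spectral Properties of Graphons}\label{sec:spec}

\subsection{Spectral decay}
We identify a kernel with its integral operator on $L_2([0,1])$. A graphon has an expansion $W=\sum_j\omega_j\varphi_j\otimes\varphi_j$ in $L_2$, with orthonormal $\varphi_j$ and $|\omega_1|\ge|\omega_2|\ge\cdots$.

\begin{definition}
$\cW(\alpha,C)$ is the set of graphons with $|\omega_j|\le Cj^{-\alpha}$ for all $j\ge1$.
\end{definition}

The cost of one eigenvalue will be measured by the following function, which increases with $|t|$:
\begin{equation}\label{eq:g}
g(t)=\begin{cases}t^2,&|t|\le1,\\ 2-t^{-2},&|t|>1,\end{cases}
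\qquad\quad \int_0^\infty g(u^{-\alpha})\,du=\frac{8\alpha^2}{4\alpha^2-1}.
\end{equation}

\subsection{Localized eigenfunctions}
The following example shows the difficulty in the upper bound. Take $\lfloor k\rfloor$ disjoint sets $H_j$ of measure $1/n$. Take orthogonal functions $\psi_j$ that vanish on $\bigcup_l H_l$ and equal $\pm1$ elsewhere. Let
\[
W=\tfrac12+\tfrac12\sum_j(\one_{H_j}\otimes\psi_j+\psi_j\otimes\one_{H_j}).
\]
Then $W-1/2$ has about $2k$ eigenvalues of order $n^{-1/2}$, enough to affect the leading constant. The number of nodes in $H_j$ is approximately Poisson, so the spectrum of $M/n$ does not follow that of $W$ at this scale. Moreover, the rows of these nodes contain almost no noise, although each looks like a row of fair coin flips.

\subsection{Diagonal of a graphon}
The diagonal, in contrast, is always under control.

\begin{proposition}\label{prop:diag}
For every graphon and every $r\ge1$, the eigenvalues $\lambda_i(M)$, in order of decreasing modulus, satisfy $n^{-2}\sum_{i>r}\E\lambda_i(M)^2\le\sum_{j>r}\omega_j^2+r/n$.
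\end{proposition}
\begin{proof}
Let $W_r=\sum_{j\le r}\omega_j\varphi_j\otimes\varphi_j$. Approximate $M$ by the matrix $(W_r(\xi_i,\xi_j))$, whose rank is at most $r$. Each off-diagonal entry has mean squared error $\sum_{j>r}\omega_j^2$. Bessel's inequality for $W(x,\cdot)$ gives $\sum_j\omega_j^2\varphi_j(x)^2\le1$ for almost every $x$. Hence $W_r(x,x)^2\le\sum_{j\le r}\varphi_j(x)^2$, and each diagonal entry has mean squared error at most $r$.
\end{proof}

\section{Main Results}\label{sec:main}

Our estimator splits the nodes, as in network cross-validation \cite{NCV}. It describes each held-out node by its edges to the remaining nodes, and regresses the held-out edges on these descriptions. Three things are unknown and are selected by penalized least squares: a low-rank mean $M_0$, a set $\mathcal H$ of exceptional nodes, and weights $w$ for added noise that equalizes the row variances.

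Let $\mathbb G=n^{-3}\mathbb Z\cap[-n^3,n^3]$. A \emph{label} $\theta$ consists of integers $r,d\in[n]$, signs $\epsilon_1,\dots,\epsilon_r$, vectors $f_1,\dots,f_r,w\in\mathbb G^n$, and a set $\mathcal H\subset[n]$ of size at most $d$. Put $\mathrm{pen}(\theta)=9d^2+20nr\log n$. At most $n^{16nr}$ labels have given $(r,d)$, so $\sum_\theta e^{-\mathrm{pen}(\theta)}\le1$.

\begin{algo}\label{alg}
Draw independent uniform signs $\zeta_{ab}=\zeta_{ba}$, $a\le b$. Divide the nodes into $\lceil\log\log n\rceil$ groups of nearly equal size, and assign each pair of nodes to one union of two groups that contains it. For each such union $\cI$, with complement $\cJ$, do the following.
\begin{enumerate}
\item For each label, let $M_0=\sum_l\epsilon_lf_lf_l^T$, and let $B$ be $A-M_0$ with its diagonal set to zero. Let $\cJ_0=\cJ\setminus\mathcal H$ and $\cJ_1=\cJ\cap\mathcal H$.
\item Let $\mathcal K\subset\R^{\cJ_0}$ be spanned by the columns of $B_{\cJ_0\cJ_1}$ and by the eigenvectors of $(B_{ab}+w_aw_b\zeta_{ab})_{a,b\in\cJ_0}$ for its $\min(d,|\cJ_0|)$ eigenvalues of largest modulus.
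\item Form a matrix $\Phi$ from the vectors $B_{\cI\cJ_0}u$ for $u$ in a basis of $\mathcal K$, the columns of $B_{\cI\cJ_1}$, and the coordinate vectors of the nodes in $\cI\cap\mathcal H$. It has at most $3d$ columns. Let $\mathcal M_\theta$ be the affine space of all matrices $(M_0)_{\cI\cI}+\Phi\,\Xi\,\Phi^T$, with $\Xi$ arbitrary.
\item Minimize $\sum(A_{ij}-\mu_{ij})^2+\sqrt{\log n}\,\mathrm{pen}(\theta)$ over $\theta$ and $\mu\in\mathcal M_\theta$, the sum running over the pairs assigned to $\cI$. On these pairs let $\widehat M$ be the minimizer clipped to $[0,1]$.
\end{enumerate}
Set $\widehat M_{ii}=0$. Ties are broken by a fixed rule.
\end{algo}

Averaging over $\zeta$ gives a nonrandomized estimator whose risk is no larger.

\begin{theorem}\label{thm:upper}
Let $\alpha>1/2$ and $C>0$. Uniformly over $W\in\cW(\alpha,C)$, Algorithm \ref{alg} satisfies
\[
\mathcal R_n(\widehat M,W)\le\frac1{4n}\sum_{j\ge1}g(2\sqrt n\,\omega_j)+o\Big(n^{-\frac{2\alpha-1}{2\alpha}}\Big)\le\big(K(\alpha,C)+o(1)\big)\,n^{-\frac{2\alpha-1}{2\alpha}} .
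\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $\alpha>1/2$, $C>0$ and $\beta=\min(C,1/2)$. Then
\[
\inf_{\widehat M}\sup_{W\in\cW(\alpha,C)}\mathcal R_n(\widehat M,W)\ge\big(K(\alpha,C)-o(1)\big)\Big(\frac{4\beta(1-\beta)}{n}\Big)^{\frac{2\alpha-1}{2\alpha}} .
\]
This remains true if the supremum is restricted to step graphons.
\end{theorem}

\paragraph{Matching Constants}
Together the two theorems give the following.

\begin{corollary}
Let $\alpha>1/2$. If $C\ge1/2$, then \eqref{eq:main} holds. For every $C>0$ the minimax risk has order $n^{-(2\alpha-1)/(2\alpha)}$, and USVT with threshold a large enough constant multiple of $\sqrt n$ attains this order.
\end{corollary}
\begin{proof}
Only the last claim needs an argument. By \cite[Theorem 1]{Xu}, the risk of USVT is at most a constant times $r/n+n^{-2}\sum_{i>r}\E\lambda_i(M)^2$ for each $r\in[n]$. Apply Proposition \ref{prop:diag} with $r=\lceil k\rceil$.
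\end{proof}

\begin{remark}
Step graphons have finite rank and so satisfy the diagonal condition of \cite{CL}. All three statements therefore hold with or without that condition. The restriction $C\ge1/2$ says exactly that the class contains the constant graphon $1/2$, which has the largest edge variance.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Upper Bound (Theorem \ref{thm:upper})}

It suffices to exhibit, using knowledge of $W$ and $\xi$, one label with small penalty whose space contains a good approximation to $M$.

Fix $\sigma>1/2$ and let $\gamma=1/(4\sigma^2)<1$. Consider one set $\cI$ and put $m=|\cJ|=(1-o(1))n$. The operator $U=\sqrt m\,W/\sigma$ has eigenvalues $t_j=\sqrt m\,\omega_j/\sigma$, and $|t_j|\lesssim(k/j)^\alpha$. Define $\eta>0$ by $k=n^{1-20\eta}$, and set
\[
r_0=\lceil k/\log^2n\rceil,\qquad r=4r_0+2,\qquad p=\lceil kn^\eta\rceil,\qquad d=\lceil kn^{5\eta}\rceil .
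\]
The first lemma isolates a set $H$ of exceptional latent positions.

\begin{lemma}\label{lem:dec}
There are a set $H$ of measure at most $pn^{3\eta-1}$ and a subspace $L\subset L_2$ of dimension $q\le p$, with orthonormal basis $v=(v_1,\dots,v_q)^T$, such that $v=0$ on $H$, $|v|^2\le n^{1-2\eta}$, and the following holds. Define
\[
T=(\langle v_l,Uv_{l'}\rangle)_{l,l'},\quad \rho(x)=\frac{\one_H(x)}\sigma\int W(x,y)v(y)\,dy,\quad \Sigma=m\int\rho\rho^T,\quad \Gamma=T^2+\Sigma,
\]
and $s(x)=\sigma^{-2}\int W(x,y)(1-W(x,y))\,dy$. Then
\begin{gather}
s(x)+|\rho(x)|^2\le\gamma,\qquad \|\Gamma\|\lesssim(\log n)^{4\alpha},\qquad \tr\Gamma\lesssim k(\log n)^{4\alpha},\label{eq:budget}\\
W(x,y)=W_0(x,y)+\frac\sigma{\sqrt m}\Big[v(x)^TTv(y)+\sqrt m\big(\rho(x)^Tv(y)+v(x)^T\rho(y)\big)+e(x,y)\Big].\label{eq:dec}
\end{gather}
Here $\|e\|_2^2\le kn^{-c}$ and $W_0=\sum_{l\le r}\epsilon_lf_l\otimes f_l$, with signs $\epsilon_l$ and $n^{-3}\mathbb Z$-valued functions $f_l$ satisfying $\|f_l\|_2\le3$.
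\end{lemma}

Let $\theta^*$ consist of these $r$, $d$ and $\epsilon_l$, the vectors $(f_l(\xi_i))_i$, the set $\mathcal H=\{i:\xi_i\in H\}$, and a vector $w$ supplied by Lemma \ref{lem:pred} below. By the inequalities of Chebyshev and Chernoff, $\theta^*$ is a valid label with probability $1-O(n^{-2})$. Its penalty is $O(nk/\log n)$.

Condition on the training data $(\xi_\cJ,A_{\cJ\cJ},\zeta)$, and let $\Pi$ be the orthogonal projection onto $\mathcal K$. For $i\in\cI$, let $\hat v_i$ be the best linear predictor, without intercept, of $v(\xi_i)$ from the vector
\[
\one(\xi_i\notin H)\,(\Pi B_{\cJ_0i},\,B_{\cJ_1i}).
\]
Let $P$ be the conditional second moment matrix of $v(\xi_i)-\hat v_i$. The pairs $(\xi_i,\hat v_i)$ are conditionally i.i.d., and both $\hat v_i\hat v_i^T$ and $\hat v_iv(\xi_i)^T$ have conditional mean $I-P$. Define
\[
M^*_{ij}=W_0(\xi_i,\xi_j)+\frac\sigma{\sqrt m}\Big[\hat v_i^TT\hat v_j+\sqrt m\big(\rho(\xi_i)^T\hat v_j+\hat v_i^T\rho(\xi_j)\big)\Big].
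\]
When $\theta^*$ is valid we have $M^*\in\mathcal M_{\theta^*}$, because the coordinate vectors in $\Phi$ allow arbitrary values on $\mathcal H$.

Compare $M^*_{ij}$ with \eqref{eq:dec} for $i\ne j$. The errors in the three bilinear terms are supported on disjoint events. Their conditional mean squares are $\tr T^2-\tr T(I-P)T(I-P)$, $\tr\Sigma P$ and $\tr\Sigma P$. Therefore
\begin{equation}\label{eq:oracle}
\E(M^*_{ij}-M_{ij})^2\le\frac{\sigma^2}m\Big(\sqrt{\E\cL(P)}+\|e\|_2\Big)^2,\qquad \cL(P):=2\tr\Gamma P-\tr TPTP .
\end{equation}

To describe $P$, let $R$ be the matrix with rows $\rho(\xi_a)^T$, $a\in\cJ_1$, and let $D=\diag(1-|\rho(\xi_a)|^2)_{a\in\cJ_1}$. By \eqref{eq:budget}, $D\succeq(1-\gamma)I$. Put
\begin{equation}\label{eq:P}
P_0=\max(T^2,1)^{-1},\qquad P_1=(P_0^{-1}+R^TD^{-1}R)^{-1},\qquad P_2=\big(P_1^{-1}+T(P_0-P_1)T\big)^{-1}.
\end{equation}
These bound the error in $v$ after three successive steps: using the eigenvectors, adding the exceptional rows, and passing to a held-out node.

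\begin{lemma}\label{lem:pred}
There is a choice of $w\in\mathbb G^n$, depending only on $W$ and $\xi_\cJ$, for which $\E\cL(P)\le\E\cL(P_2)+o(k)$.
\end{lemma}

The matrix $R^TR$ need not concentrate around its mean $\Sigma$. However, \eqref{eq:budget} says that a row with more signal has less noise, and on average this compensates for the fluctuation.

\begin{lemma}\label{lem:mean}
$\E P_1\preceq(P_0^{-1}+\Sigma)^{-1}$.
\end{lemma}

The next lemma is the main step. It uses nothing about the law of $P_1$ except Lemma \ref{lem:mean} and $0\prec P_1\preceq P_0$.

\begin{lemma}\label{lem:key}
For every deterministic matrix $0\preceq N\preceq I$,
\[
\E\cL(P_2)\le\mathcal C(N):=2\tr\Gamma N^2-\tr TNTN+2\tr(I-N).
\]
\end{lemma}

\begin{lemma}\label{lem:N}
There is a matrix $0\preceq N\preceq I$ with $\mathcal C(N)\le\sum_jg(t_j)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $S_n=\sum_jg(2\sqrt n\,\omega_j)$. Monotonicity of $g$ and \eqref{eq:g} give
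\[
\sum_jg(t_j)\le S_n\le(2C\sqrt n)^{1/\alpha}\int_0^\infty g(u^{-\alpha})\,du=4K(\alpha,C)\,k .
\]
This proves the second inequality of the theorem. By \eqref{eq:oracle} and the lemmas,
\[
\E(M^*_{ij}-M_{ij})^2\le\sigma^2S_n/n+o(k/n).
\]
Now condition on $\xi$, $\zeta$ and all entries of $A$ with an index in $\cJ$. This fixes $M^*$ and every space $\mathcal M_\theta$, while the entries inside $\cI$ remain independent with means $M_{ij}$. Apply Proposition \ref{prop:select} with $\kappa=\sqrt{\log n}$ when $\theta^*$ is valid, and bound the squared error by $n^2$ otherwise. Clipping does not increase the error. Summing over the $O((\log\log n)^2)$ sets $\cI$ gives
\[
\mathcal R_n(\widehat M,W)\le\frac{\sigma^2S_n}n+o\Big(\frac kn\Big)+O\Big(\frac{(\log\log n)^2}{\sqrt{\log n}}\cdot\frac kn\Big).
\]
The estimator does not depend on $\sigma$, and $S_n=O(k)$. So we may let $\sigma\downarrow1/2$ after $n\to\infty$.
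\end{proof}

\subsection{Proof of Lower Bound (Theorem \ref{thm:lower})}

Fix $u_0\in(0,1)$ and an integer $\ell\ge1$. Put $\sigma_0^2=\beta(1-\beta)$, $\delta=1/\log n$ and $k_0=(C\sqrt n/\sigma_0)^{1/\alpha}$. The index $l$ now runs over the integers in $[u_0k_0,k_0/u_0]$. Define
\[
\vartheta_l=(-1)^l(1-\delta)Cl^{-\alpha},\qquad \tau_l=\frac{\sqrt n\,|\vartheta_l|}{\sigma_0}=(1-\delta)\Big(\frac{k_0}l\Big)^\alpha,\qquad \Delta(x,y)=\sum_l\vartheta_lx_ly_l .
\]
There are $O(k)$ indices, and $|\vartheta_l|\lesssim n^{-1/2}$. In the \emph{Gaussian model}, $X_1,\dots,X_n$ are independent standard Gaussian vectors with coordinates indexed by $l$, and $A$ is drawn with edge probabilities
\[
M_{ij}=(1-\delta)\beta+\max\big(-\delta,\min(\delta,\Delta(X_i,X_j))\big),\qquad i\ne j .
\]
The signs alternate, so $|\E\Delta(X_1,X_1)|=|\sum_l\vartheta_l|\lesssim n^{-1/2}$. Also $\sum_l\vartheta_l^2\lesssim k/n$. Bernstein's inequality for sub-exponential variables therefore gives
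\begin{equation}\label{eq:clip}
\mathbb P\big(|\Delta(X_i,X_j)|\ge\delta\big)\le e^{-n^c}\qquad\text{for all }i,j,\text{ including }i=j .
\end{equation}
This cancellation is what lets us treat every $\alpha>1/2$.

\begin{lemma}\label{lem:prior}
The minimax risk over step graphons in $\cW(\alpha,C)$ is at least the Bayes risk in the Gaussian model minus $o(1/n)$.
\end{lemma}

To bound the Bayes risk, we replace the target by a variable of smaller norm that has nearly the same correlation with every function of $A$. Sohn and Wein \cite{SW} use dual certificates of this kind, indexed by trees and paths, against low-degree polynomials. With Gaussian positions, integration by parts gives a certificate that works against all estimators.

Let $\chi_{ab}=(A_{ab}-M_{ab})/(M_{ab}(1-M_{ab}))$, and let $\chi_\cP=\prod_{ab\in\cP}\chi_{ab}$ for a set $\cP$ of pairs. Given $X$, the variables $\chi_\cP$ are orthogonal. Put
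\[
S_l^{s,s'}=\vartheta_l^{s+s'}\sum_{\cP}\chi_\cP\,X_{a,l}X_{b,l}.
\]
The sum is over all unions $\cP$ of two vertex-disjoint self-avoiding paths in the complete graph, one of length $s$ from node $1$ to a node $a=a(\cP)$, and one of length $s'$ from node $2$ to a node $b=b(\cP)$. In particular $\Delta(X_1,X_2)=\sum_l\vartheta_lS_l^{0,0}$.

\begin{lemma}\label{lem:path}
For every function $f=f(A)$ with $|f|\le1$ and all $0\le s,s'\le\ell$,
\[
\big|\E f\,(S_l^{s,s'}-S_l^{0,0})\big|\lesssim n^{-1/2}\|f\|_2+e^{-n^c}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $z_l=\sum_{s=0}^\ell\tau_l^{-2s}$ and $\pi_{ls}=\tau_l^{-2s}/z_l$, so that $\sum_s\pi_{ls}=1$. Define
\[
S=\sum_l\vartheta_l\sum_{s,s'=0}^\ell\pi_{ls}\pi_{ls'}S_l^{s,s'} .
\]
A set $\cP$ determines $s$, $s'$, $a$ and $b$, and there are at most $n^{s+s'}$ sets with given lengths. Moreover $\E[\chi_\cP^2\mid X]\le(1+o(1))\sigma_0^{-2(s+s')}$, and for $a\neq b$ the variables $X_{a,l}X_{b,l}$ are orthonormal as $l$ varies. Hence
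\[
\E S^2\le(1+o(1))\sum_l\vartheta_l^2\Big(\sum_s\pi_{ls}^2\tau_l^{2s}\Big)^2=(1+o(1))\sum_l\vartheta_l^2z_l^{-2}.
\]
Take $f=\E[M_{12}\mid A]-(1-\delta)\beta$. Since $\sum_l|\vartheta_l|\lesssim k/\sqrt n$, Lemma \ref{lem:path} gives
\[
\E f\Delta(X_1,X_2)\le\big(\|S\|_2+O(k/n)\big)\|f\|_2+e^{-n^c}.
\]
Expanding the square and minimizing over the value of $\|f\|_2$, we get
\[
\E\big(f-\Delta(X_1,X_2)\big)^2\ge\sum_l\vartheta_l^2-\big(\|S\|_2+O(k/n)\big)^2-e^{-n^c}\ge\sum_l\vartheta_l^2(1-z_l^{-2})-o(k/n).
\]
By \eqref{eq:clip} and symmetry among pairs, the Bayes risk obeys the same lower bound. As $\vartheta_l^2=\sigma_0^2\tau_l^2/n$, the last sum is a Riemann sum, equal to
\[
(1+o(1))\frac{\sigma_0^2k_0}n\int_{u_0}^{1/u_0}u^{-2\alpha}\Big[1-\Big(\sum_{s=0}^\ell u^{2\alpha s}\Big)^{-2}\Big]du .
\]
As $\ell\to\infty$ the integrand increases to $u^{-2\alpha}[1-(1-u^{2\alpha})_+^2]=g(u^{-\alpha})$. Let $n\to\infty$, and then $\ell\to\infty$ and $u_0\to0$. The theorem follows from Lemma \ref{lem:prior}, \eqref{eq:g} and the identity $\sigma_0^2k_0/n=\frac14(2C)^{1/\alpha}(4\sigma_0^2/n)^{(2\alpha-1)/(2\alpha)}$.
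\end{proof}

\section{Discussion}

Under polynomial spectral decay, the worst-case risk is a sum over eigenvalues. An eigenvalue $\omega$ below the threshold $1/(2\sqrt n)$ in modulus costs $\omega^2$, and one above it costs $1/(2n)-1/(16n^2\omega^2)$. Localized eigenfunctions, unequal edge variances and ignorance of $(\alpha,C)$ add nothing to first order.

Two questions remain. Algorithm \ref{alg} searches over exponentially many labels, so we obtain the optimal rate in polynomial time but do not know whether the optimal constant can be so obtained. For $C<1/2$, our upper and lower constants differ by the factor $(4C(1-C))^{(2\alpha-1)/(2\alpha)}$.

\appendix
\section{Proof of Main Lemmas}\label{app:lemmas}

\subsection{Upper Bound Lemmas}

\begin{proof}[Proof of Lemma \ref{lem:dec}]
Let $H=\{x:\sum_{j\le p}\varphi_j(x)^2>n^{1-3\eta}\}$. Markov's inequality bounds its measure. Choose an orthonormal basis $\psi_1,\dots,\psi_p$ of $\mathcal F=\mathrm{span}(\varphi_1,\dots,\varphi_p)$ whose restrictions to $H^c$ are orthogonal. Let $L'$ be spanned by those $\psi_l\one_{H^c}$ with squared norm at least $n^{-\eta}$, and put
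\[
L=L'\cap\{1,\varphi_1,\dots,\varphi_{r_0}\}^\perp .
\]
Any orthonormal basis $v$ of $L$ extends to one of $L'$, so $|v|^2\le n^\eta\one_{H^c}\sum_l\psi_l^2\le n^{1-2\eta}$.

Since $L\perp1$, Bessel's inequality gives
\[
\sigma^2|\rho(x)|^2\le\int\big(W(x,y)-\tfrac12\big)^2dy=\tfrac14-\sigma^2s(x).
\]
For $z\in\R^q$, the projections of $U(z^Tv)$ onto the orthogonal spaces $L$ and $L_2(H)$ have squared norms $z^TT^2z$ and $z^T\Sigma z$. Thus
\begin{equation}\label{eq:Gamma}
z^T\Gamma z\le\|U(z^Tv)\|_2^2 .
\end{equation}
As $L\perp\varphi_1,\dots,\varphi_{r_0}$, this gives $\|\Gamma\|\le t_{r_0+1}^2$ and $\tr\Gamma\le\sum_{j>r_0}t_j^2$, and \eqref{eq:budget} follows.

Let $\mathsf P$ and $\mathsf P'$ project onto $L_2(H)\oplus L$ and $L_2(H)\oplus L'$. Write $U=U_1+U_2$, where $U_1$ consists of the first $r_0$ terms of the eigenexpansion. Then
\[
U=\big[U_1-\mathsf PU_1\mathsf P+\mathsf P'U_2\mathsf P'-\mathsf PU_2\mathsf P\big]+\mathsf PU\mathsf P+\big[U_2-\mathsf P'U_2\mathsf P'\big].
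\]
Since $\mathsf P'-\mathsf P$ has rank at most $r_0+1$, the first bracket has rank at most $r$. Its norm is at most $4\|U\|$. So it equals $(\sqrt m/\sigma)\sum_{l\le r}\epsilon_lf_l\otimes f_l$ with $\|f_l\|_2\le2$. Rounding the values of the $f_l$ to $n^{-3}\mathbb Z$ changes it by $O(1/n)$ in $L_2$.

The kernel $\mathsf PU\mathsf P$ is the sum of the three bilinear terms in \eqref{eq:dec} and $U\one_{H\times H}$. The latter has squared norm $O(p^2n^{6\eta-1})=O(kn^{-12\eta})$. Finally, $\|f-\mathsf P'f\|_2^2\le n^{-\eta}\|f\|_2^2$ for $f\in\mathcal F$. So the last bracket has squared norm at most
\[
2\|(I-\mathsf P')U_2\|_2^2\le2n^{-\eta}\sum_{j>r_0}t_j^2+2\sum_{j>p}t_j^2\le kn^{-c}.
\]
Collect these three errors in $e$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pred}]
Call a matrix \emph{negligible} if, for some constant $c>0$, at most $kn^{-c}$ of its singular values exceed $n^{-c}$. Call it \emph{tame} if at most $kn^{-c}$ of them exceed some fixed power of $\log n$. By Weyl's inequalities, a product of a negligible and a tame matrix is negligible, and so is a sum of $O(\log n)$ matrices that are negligible with the same $c$. A matrix $X$ is negligible if $\|X\|_F^2\le kn^{-c}$, or if $X\succeq0$ and $\tr X\le kn^{-c}$.

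Write $X\approx X'$ if $X-X'$ is negligible. Write $X\lessapprox X'$ if $X\preceq X'+\mathcal N$ for a negligible symmetric $\mathcal N$, which may be taken positive semidefinite. If $X,X'\succeq I$ and $X\lessapprox X'$, then $X'^{-1}\approx(X'+\mathcal N)^{-1}\preceq X^{-1}$.

The statements in Steps 1--3 hold outside an event of probability $n^{-c}$ determined by the training data. We pass from bounds in expectation to such statements by Markov's inequality. In particular we may assume $|\cJ_1|\le d$; otherwise set $w=0$.

\medskip\noindent\emph{Step 1: the eigenvectors.}
Choose the basis $v$ so that $T=\diag(T_l)$. Let $V$ have rows $v(\xi_a)^T/\sqrt m$, $a\in\cJ_0$, and columns $V_l$. Since $v=0$ on $H$,
\[
\E\|V^TV-I\|_F^2\le m^{-1}\int|v|^4\lesssim pn^{-2\eta}\lesssim kn^{-\eta}.
\]
So $\|V^TV-I\|_F^2\le kn^{-c}$. It follows that $V$ is tame and $\|V\|_F^2\le2p$.

Condition on $\xi_\cJ$, and let $\varsigma^2=(1+\gamma)/2<1$. For $a\in\cJ_0$ put
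\[
u_a=\varsigma^2-\frac1{\sigma^2m}\sum_{b\in\cJ_0}M_{ab}(1-M_{ab})\in\Big[\frac{1-\gamma}2,1\Big],\qquad \bar w_a^2=\sigma u_a\Big(\frac m{\sum_{b\in\cJ_0}u_b}\Big)^{1/2}.
\]
Let $w$ be $\bar w$ rounded to $\mathbb G$, and zero outside $\cJ_0$. The symmetric matrix
\[
Z=\big(A_{ab}-M_{ab}+\bar w_a\bar w_b\zeta_{ab}\big)_{a,b\in\cJ_0}\big/(\sigma\sqrt m)
\]
has independent centered entries of size $O(n^{-1/2})$. Their variances have order $1/n$ and sum to $\varsigma^2$ in every row, so Proposition \ref{prop:iso} applies.

Let $Y$ be the matrix diagonalized in step 2 of the algorithm, divided by $\sigma\sqrt m$. By \eqref{eq:dec},
\[
Y\approx VTV^T+Z .
\]
Indeed, the difference has three parts. The off-diagonal entries $e(\xi_a,\xi_b)/m$ have expected sum of squares at most $\|e\|_2^2$. The diagonal of $VTV^T$ has norm $O(\|T\|n^{-2\eta})$. The rounding error has norm $O(1/n)$.

Fix $b_0\in(2\varsigma,1+\varsigma^2)$, and let $\Pi_0$ project onto the $d$ leading eigenvectors of $Y$. Since $q+k\le d$ and $\|Z\|\le2\varsigma+o(1)$, the matrix $Y_\perp=(I-\Pi_0)Y$ has norm at most $b_0$.

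We use the familiar form of outlier eigenvectors \cite{BGN}. If $|T_l|\ge1$, put $Q_l=1-\varsigma^2/T_l^2$ and $\lambda_l=T_l+\varsigma^2/T_l$. Otherwise put $Q_l=0$ and $\lambda_l=2$. Let $Q$ and $\Lambda$ be the corresponding diagonal matrices. Then $I-Q\preceq P_0$ and $|\lambda_l|\ge1+\varsigma^2$. The functions $h_l(z)=T_lQ_l/(\lambda_l-z)$ are uniformly bounded on $|z|\le b_0$, and \eqref{eq:semi} gives $\int h_l\,d\mu_\varsigma=\int h_l^2\,d\mu_\varsigma=Q_l$.

Let $\Psi$ have columns $h_l(Z)V_l$. Apply Proposition \ref{prop:iso} to each entry of $V^T\Psi$ and $\Psi^T\Psi$, with the functions $h_l$ and $h_lh_{l'}$. This gives
\[
\|V^T\Psi-Q\|_F^2+\|\Psi^T\Psi-Q\|_F^2\lesssim\|V^TV-I\|_F^2+n^{-1+2\eta}\|V\|_F^4\le kn^{-c}.
\]
Thus $\Psi$ is tame and
\begin{equation}\label{eq:step1}
(V-\Psi)^T(V-\Psi)\approx I-Q\preceq P_0 .
\end{equation}
By construction $Z\Psi-\Psi\Lambda=-VTQ$, so $Y\Psi-\Psi\Lambda\approx VT(V^T\Psi-Q)\approx0$. Hence $\Psi_\perp=(I-\Pi_0)\Psi$ satisfies $\Psi_\perp=Y_\perp\Psi_\perp\Lambda^{-1}+\mathcal N$ with $\mathcal N$ negligible. We have $\|Y_\perp\|\|\Lambda^{-1}\|\le b_0/(1+\varsigma^2)<1$ and $\|\Psi\|_F^2\lesssim p$. Iterating the identity $O(\log n)$ times shows that $\Psi_\perp\approx0$, that is, $\Pi_0\Psi\approx\Psi$.

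\medskip\noindent\emph{Step 2: the exceptional rows.}
Let $Y'=B_{\cJ_0\cJ_1}/(\sigma\sqrt m)$ and $Z'=(A-M)_{\cJ_0\cJ_1}/(\sigma\sqrt m)$. By \eqref{eq:dec}, $Y'\approx VR^T+Z'$. The matrix $D'=\E[Z'^TZ'\mid\xi_\cJ]$ is diagonal. By Hoeffding's inequality its entries are at most $s(\xi_a)+1-\gamma$, so $D'\preceq D$ by \eqref{eq:budget}. Given $\xi_\cJ$ and $Z$, the entries of $Z'$ are independent, centered and $O(n^{-1/2})$. Therefore, conditionally,
\[
\E\|Z'^TZ'-D'\|_F^2\lesssim d^2/n,\qquad \E\|(V-\Psi)^TZ'\|_F^2\lesssim dp/n .
\]
Both bounds are $O(kn^{-10\eta})$. So $Z'$ is tame, $Z'^TZ'\lessapprox D$ and $(V-\Psi)^TZ'\approx0$.

The columns of $\widehat V=\Pi_0\Psi P_0^{-1}P_1+Y'D^{-1}RP_1$ lie in $\mathcal K$. The matrix $P_0^{-1}P_1$ is tame, and $\|D^{-1}RP_1\|\le(1-\gamma)^{-1/2}$. Using $(P_0^{-1}+R^TD^{-1}R)P_1=I$, we find
\[
V-\widehat V\approx(V-\Psi)P_0^{-1}P_1-Z'D^{-1}RP_1 .
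\]
Together with \eqref{eq:step1}, this gives
\begin{equation}\label{eq:step2}
I-V^T\Pi V\approx V^T(I-\Pi)V\preceq(V-\widehat V)^T(V-\widehat V)\lessapprox P_1(P_0^{-1}+R^TD^{-1}R)P_1=P_1 .
\end{equation}

\medskip\noindent\emph{Step 3: a held-out node.}
Condition on the training data and take $i\in\cI$. By \eqref{eq:dec},
\[
y:=\frac{\one(\xi_i\notin H)}\sigma\begin{pmatrix}\Pi B_{\cJ_0i}\\ D^{-1/2}B_{\cJ_1i}\end{pmatrix}=Fv(\xi_i)+\varepsilon+\varepsilon',\qquad F=\begin{pmatrix}\Pi VT\\ D^{-1/2}R\end{pmatrix}.
\]
Here $\varepsilon$ comes from $A-M$. It is centered given $\xi_i$, and $\E\varepsilon\varepsilon^T\preceq I$ by \eqref{eq:budget}. The term $\varepsilon'$ comes from $e$, and $\E|\varepsilon'|^2\le kn^{-c}$.

Let $\widetilde P=(I+F^TF)^{-1}$. Without $\varepsilon'$, the error of the predictor $\widetilde PF^Ty$ would have second moment matrix at most $\widetilde P^2+\widetilde PF^TF\widetilde P=\widetilde P$. Since $\|\widetilde PF^T\|\le1$, optimality of $\hat v_i$ gives
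\[
P\preceq(1+n^{-c/2})\widetilde P+(1+n^{c/2})\mathcal N,\qquad \mathcal N\succeq0,\quad\tr\mathcal N\le kn^{-c}.
\]
Hence $P\lessapprox\widetilde P$. From $P_0^{-1}=I+T(I-P_0)T$ and \eqref{eq:step2},
\[
P_2^{-1}=I+T(I-P_1)T+R^TD^{-1}R\lessapprox I+F^TF .
\]
Inverting, we conclude that $P\lessapprox P_2$.

\medskip\noindent\emph{Step 4: the loss.}
We have $\cL(P)-\cL(P_2)=\tr[(2\Gamma-T(P+P_2)T)(P-P_2)]$. Since $0\preceq P,P_2\preceq I$, the first factor lies between $0$ and $2\Gamma$. So the difference is at most $2\tr\Gamma(P-P_2)_+$. This is always at most $2\tr\Gamma$. When $P\lessapprox P_2$, it is at most $2n^{-c}(\tr\Gamma+k\|\Gamma\|)$. Take expectations and use \eqref{eq:budget}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mean}]
Let $G=P_0^{-1}+\Sigma$. Completing the square shows that, for every matrix $F$,
\[
P_1\preceq(I-FR)P_0(I-FR)^T+FDF^T .
\]
Take $F=G^{-1}R^T$, and put $\Sigma'=m\int|\rho|^2\rho\rho^T$. The matrix $R^TR=\sum_{a\in\cJ}\rho(\xi_a)\rho(\xi_a)^T$ is a sum of i.i.d.\ terms and has mean $\Sigma$. Since $P_0\preceq I$,
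\[
\E[R^TRP_0R^TR]\preceq\Sigma P_0\Sigma+\Sigma',\qquad \E[R^TDR]=\Sigma-\Sigma' .
\]
The terms $\Sigma'$ cancel, leaving
\[
\E P_1\preceq(I-G^{-1}\Sigma)P_0(I-G^{-1}\Sigma)^T+G^{-1}\Sigma G^{-1}=G^{-1}.\qedhere
\]
\end{proof}

The proof of Lemma \ref{lem:key} needs the following inequality.

\begin{lemma}\label{lem:trace}
Let $G\succeq I$, $0\preceq X\preceq I$, and let $N$ be symmetric. Then
\[
\psi(X):=\tr X(2G-I+2X)^{-1}\le\tr G(G^{-1}-N)^2+\tr NGNX .
\]
\end{lemma}
\begin{proof}
Put $K=(2G-I)^{-1}$, $F=(K^{-1}+2X)^{-1}$ and $E=G^{-1}-N$. The matrix $S=K^{-1}FX=X-2XFX$ is symmetric, and $FX=KS$. We have $NG=I-EG$ and $G=F^{-1}-(G-I)-2X$. Since $\tr(N-F)G(N-F)X\ge0$,
\begin{align*}
\tr NGNX&\ge2\tr NGFX-\tr FGFX\\
&=\psi(X)-2\tr EGKS+\tr(G-I)FXF+2\tr(KS)^2 .
\end{align*}
Also $FXF\succeq FX^2F=KS^2K$. So it suffices to show that
\[
\tr GE^2-2\tr EGKS+\tr(G-I)K^2S^2+2\tr(KS)^2\ge0 .
\]
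Work in a basis where $K=\diag(\kappa_i)$. Then $\kappa_i\in(0,1]$ and $G_{ii}=(1+\kappa_i)/(2\kappa_i)$. With $x=\kappa_i+\kappa_j$ and $y=\kappa_i\kappa_j$, the left side is the sum over $(i,j)$ of
\[
\frac{2y+x}{4y}E_{ij}^2-\frac{2+x}2E_{ij}S_{ij}+\frac{10y+x-x^2}4S_{ij}^2 .
\]
This quadratic form is nonnegative provided that
\[
(2y+x)(10y+x-x^2)-y(2+x)^2=20y^2+(1-x)(x^2-4y)+xy(4-3x)
\]
is nonnegative. Note that $x^2\ge4y$. If $x\le1$, each of the three terms is nonnegative. If $1<x\le2$, use $x-1\le y$, which follows from $(1-\kappa_i)(1-\kappa_j)\ge0$. The expression is then at least $y[24y-4x(x-1)]\ge16y^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key}]
Let $G=P_0^{-1}+\Sigma\succeq I$ and $\Omega=(I-T^2)_+$. Then $TP_0T=I-\Omega$ and $\Gamma=G-\Omega$. Put $D_1=P_0-P_1$, $D_2=P_1-P_2$ and $X=TD_1T$, all positive semidefinite. Expanding $\cL$ at $P_0$ gives
\[
\cL(P_2)=\cL(P_0)-2\tr(G-I)(D_1+D_2)-\tr T(D_1+D_2)T(D_1+D_2).
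\]
The last trace is at least $\tr X(D_1+2D_2)=\tr X(P_0-P_2)+\tr XD_2$. Also $D_2=P_2(X+XP_1X)P_2\succeq P_2XP_2$. Hence
\[
\cL(P_2)\le\cL(P_0)-2\tr(G-I)D_1-\tr XP_0+\tr X\big[P_2-P_2(2G-2I+X)P_2\big].
\]
Since $P_2^{-1}\succeq I+X$, the matrix in brackets is at most
\[
2P_2-P_2(2G-I+2X)P_2\preceq(2G-I+2X)^{-1}.
\]
We have shown that $\cL(P_2)\le\mathcal B(D_1)$, where
\[
\mathcal B(D_1)=\cL(P_0)-2\tr(G-I)D_1-\tr TD_1TP_0+\psi(TD_1T).
\]
With $K=(2G-I)^{-1}$ and $h(x)=x/(1+2x)$, we have $\psi(X)=\tr h(K^{1/2}XK^{1/2})$. So $\psi$ is concave on the positive semidefinite cone, and its gradient is at most $K\preceq P_0$. Therefore $\mathcal B$ is concave and nonincreasing on that cone. Jensen's inequality and Lemma \ref{lem:mean} give
\[
\E\cL(P_2)\le\mathcal B(P_0-G^{-1})=2q-\tr(I+\Omega)G^{-1}+\psi(\bar X),
\]
where $\bar X=T(P_0-G^{-1})T=I-\Omega-TG^{-1}T$ lies between $0$ and $I$. By Lemma \ref{lem:trace},
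\[
\E\cL(P_2)\le2\tr(I-N)+2\tr GN^2-\tr\Omega(G^{-1}+NGN)-\|G^{1/2}NTG^{-1/2}\|_F^2 .
\]
Finally $G^{-1}+NGN\succeq2N\succeq2N^2$, and
\[
\|G^{1/2}NTG^{-1/2}\|_F^2\ge\tr(G^{1/2}NTG^{-1/2})^2=\tr TNTN .
\]
As $G-\Omega=\Gamma$, the bound is at most $\mathcal C(N)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:N}]
We identify $q\times q$ matrices with operators on $L$, extended by zero on $L^\perp$. For $\nu\in(0,1]$, let $N_\nu$ project onto the functions in $L$ that are orthogonal to every $\varphi_j$ with $\nu t_j^2>1$. Then $q-\tr N_\nu\le\#\{j:\nu t_j^2>1\}$.

Let $U_\nu$ be the part of the eigenexpansion of $U$ with $\nu t_j^2\le1$, so that $UN_\nu=U_\nu N_\nu$. By \eqref{eq:Gamma},
\[
2\tr\Gamma N_\nu-\tr TN_\nu TN_\nu\le2\|U_\nu N_\nu\|_2^2-\|N_\nu U_\nu N_\nu\|_2^2=\|U_\nu\|_2^2-\|(I-N_\nu)U_\nu(I-N_\nu)\|_2^2\le\|U_\nu\|_2^2 .
\]
Set $N=\int_0^1N_\nu\,d\nu$. The projections decrease in $\nu$, so $N^2=\int_0^12\nu N_\nu\,d\nu$ and
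\[
\tr TNTN=\int_0^1\!\!\int_0^1\|N_\nu TN_{\nu'}\|_F^2\,d\nu\,d\nu'\ge\int_0^12\nu\,\tr TN_\nu TN_\nu\,d\nu .
\]
Consequently
\[
\mathcal C(N)\le\sum_j\int_0^1\big[2\nu t_j^2\one(\nu t_j^2\le1)+2\cdot\one(\nu t_j^2>1)\big]d\nu=\sum_jg(t_j).\qedhere
\]
\end{proof}

\subsection{Lower Bound Lemmas}

\begin{proof}[Proof of Lemma \ref{lem:prior}]
Draw $n^4$ independent standard Gaussian vectors $x^{(u)}$. Divide $[0,1]$ into $n^4$ equal intervals, and let $W$ equal $(1-\delta)\beta+\Delta(x^{(u)},x^{(u')})$ on the block $(u,u')$. Let $\widehat G$ be the empirical second moment matrix of the vectors $(1,x^{(u)})$. Their dimension is at most $n$, so $\E\|\widehat G-I\|_F^2\le2n^{-2}$. By this and \eqref{eq:clip}, with probability $1-o(1/n)$ we have $\|\widehat G\|\le1+\delta$ and $|\Delta(x^{(u)},x^{(u')})|<\delta$ for all $u,u'$.

On this event $W$ is a graphon. Its nonzero eigenvalues are those of $\widehat G^{1/2}\Theta\widehat G^{1/2}$, where $\Theta=\diag((1-\delta)\beta,(\vartheta_l)_l)$. Since $\beta\le C$ and all indices $l$ are at least $2$, the $j$th singular value of $\Theta$ is at most $(1-\delta)Cj^{-\alpha}$. Hence $W\in\cW(\alpha,C)$. Off the event, replace $W$ by $0$. This defines a prior on step graphons in the class.

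With probability $1-O(n^{-2})$, the points $\xi_i$ fall in distinct intervals, and they then select independent Gaussian vectors. So the law of $(M,A)$ under the prior is within $o(1/n)$ in total variation of its law in the Gaussian model. Estimators may be taken to have entries in $[0,1]$, so the loss is at most $1$. The two Bayes risks therefore differ by $o(1/n)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:path}]
By symmetry and telescoping, it suffices to bound $\E f(S_l^{s,s'}-S_l^{s+1,s'})$. The conditional mean $\E[f\mid X]$ is a multilinear polynomial $\bar f$ in the variables $M_{ab}$, $a<b$. Its mixed derivative in the variables of a set $\cP$ is
\[
\partial_\cP\bar f=\E[f\chi_\cP\mid X].
\]
Fix a set $\cP$ in the sum defining $S_l^{s,s'}$, with endpoints $a\ne b$. Almost everywhere,
\[
\partial M_{aa'}/\partial X_{a,l}=\vartheta_lX_{a',l}\one(|\Delta(X_a,X_{a'})|<\delta).
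\]
Repeated derivatives of $\bar f$ in the same variable vanish. So Gaussian integration by parts in $X_{a,l}$ gives
\[
\E[f\chi_\cP X_{a,l}X_{b,l}]=\vartheta_l\sum_{a'\ne a:\ aa'\notin\cP}\E\big[f\chi_{\cP\cup\{aa'\}}X_{a',l}X_{b,l}\one(|\Delta(X_a,X_{a'})|<\delta)\big].
\]
Multiply by $\vartheta_l^{s+s'}$ and sum over $\cP$. There are polynomially many terms, and $f$ and the $\chi$'s are bounded. By \eqref{eq:clip}, dropping the indicators therefore costs at most $e^{-n^c}$.

The terms in which $a'$ lies on neither path add up to $\E fS_l^{s+1,s'}$. The others add up to $\E fS'$, where $S'$ is $\vartheta_l^{s+s'+1}$ times a sum of $O(n^{s+s'})$ terms $\chi_{\cP\cup\{aa'\}}X_{a',l}X_{b,l}$. Each of these terms has bounded second moment, and each set $\cP\cup\{aa'\}$ occurs in a bounded number of them. Terms with different sets are orthogonal given $X$. Thus
\[
\E S'^2\lesssim n^{-(s+s'+1)}\,n^{s+s'}=1/n,
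\]
and the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\section{Auxiliary Results}\label{app:aux}

\subsection{The Isotropic Semicircle Law}
Let $\mu_\varsigma$ be the semicircle law on $[-2\varsigma,2\varsigma]$. For $|t|>\varsigma$ and $\lambda=t+\varsigma^2/t$, the formula for its Stieltjes transform gives
\begin{equation}\label{eq:semi}
\int\frac{d\mu_\varsigma(x)}{\lambda-x}=\frac1t,\qquad\int\frac{d\mu_\varsigma(x)}{(\lambda-x)^2}=\frac1{t^2-\varsigma^2}.
\end{equation}

\begin{proposition}[\cite{BEKYY}]\label{prop:iso}
Fix $\varsigma,\eta>0$ and $b_0>2\varsigma$. Let $Z$ be a symmetric matrix of dimension between $n/2$ and $n$, whose entries on and above the diagonal are independent, centered and $O(n^{-1/2})$. Suppose that all variances are at least $c/n$ and that they sum to $\varsigma^2$ in every row. Let $u,u'$ be deterministic vectors. Then, with probability at least $1-n^{-10}$, we have $\|Z\|\le2\varsigma+o(1)$ and
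\[
\Big|u^Th(Z)u'-u^Tu'\int h\,d\mu_\varsigma\Big|\le n^{-1/2+\eta}\,|u|\,|u'|\max_{|z|=b_0}|h(z)|
\]
for every function $h$ analytic on a neighborhood of the disc $|z|\le b_0$.
\end{proposition}

The norm bound is (2.33) in \cite{BEKYY}. Theorems 2.12 and 2.15 there, with Remark 2.6, give the second bound for the resolvent $(z-Z)^{-1}$, simultaneously for all $z$ on the circle $|z|=b_0$. Cauchy's formula gives the stated form.

\subsection{Selection Among Affine Spaces}
The following is a version of the model selection bound of \cite{BM} for bounded noise.

\begin{proposition}\label{prop:select}
Let $y=\mu+\varepsilon$, where the coordinates of $\varepsilon$ are independent, centered and in $[-1,1]$. Let $\mathcal M_\theta$ be finitely many affine spaces, with $\mathrm{pen}(\theta)\ge\max(1,\dim\mathcal M_\theta)$ and $\sum_\theta e^{-\mathrm{pen}(\theta)}\le1$. Let $(\hat\theta,\hat\mu)$ minimize $|y-\mu'|^2+\kappa\,\mathrm{pen}(\theta)$ over $\theta$ and $\mu'\in\mathcal M_\theta$. If $\kappa$ exceeds an absolute constant, then for every $\theta^*$ and $\mu^*\in\mathcal M_{\theta^*}$,
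\[
\E|\hat\mu-\mu|^2\le\big(1+O(1/\kappa)\big)|\mu^*-\mu|^2+4\kappa\,\mathrm{pen}(\theta^*).
\]
\end{proposition}
\begin{proof}
Let $z_\theta$ be the norm of the projection of $\varepsilon$ onto the span of $\mathcal M_\theta-\mu^*$. This span has dimension at most $\mathrm{pen}(\theta)+1$. Hoeffding's inequality on a $1/2$-net of its unit sphere gives
\[
\mathbb P\big(z_\theta^2>C_0(\mathrm{pen}(\theta)+u)\big)\le e^{-\mathrm{pen}(\theta)-u},\qquad u\ge0,
\]
for an absolute constant $C_0$. Hence $\Upsilon=\max_\theta(z_\theta^2/C_0-\mathrm{pen}(\theta))_+$ has mean at most $1$.

Write $a=|\hat\mu-\mu|$, $b=|\mu^*-\mu|$ and $\epsilon=2C_0/\kappa\le1/2$. The definition of $\hat\mu$ gives
\[
a^2+\kappa\,\mathrm{pen}(\hat\theta)\le b^2+\kappa\,\mathrm{pen}(\theta^*)+2z_{\hat\theta}(a+b).
\]
The last term is at most $\epsilon(a^2+b^2)+\kappa(\mathrm{pen}(\hat\theta)+\Upsilon)$. Thus $(1-\epsilon)a^2\le(1+\epsilon)b^2+\kappa(\mathrm{pen}(\theta^*)+\Upsilon)$, and we take expectations.
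\end{proof}

\end{document}
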